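# The Price of Splitting and Merging Invariance in Approval-based Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a deterministic budgeting method *robust* if its outcome is unaffected by splitting a funded item, by merging funded items with the same supporters, and by deleting unfunded items. We determine how proportionally fair such a method can be when a voter's satisfaction is the cost of her funded approved items. For $n$ voters, the optimal proportional fairness ratio, up to one item, is $(1+o(1))\ln\ln n$. If proportional justified representation is also required, then this ratio and the optimal approximation of the core are both $\Theta(\log n)$. The upper bounds come from polynomial-time, discount monotone methods, which may leave money unspent. The lower bounds hold for all robust methods and rest on a parity argument.

## 1 Introduction

The items on a participatory budgeting ballot are designed by people who want them funded. A proposer decides on a price, and on whether to submit one large item or several small ones. Faliszewski and Talmon [7] introduced Discount, Splitting, and Merging Monotonicity to keep these decisions from becoming strategic. They tested nine methods against these axioms and asked for general results on the classes of methods that satisfy them.

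Since then, the field has concentrated on proportionality, and the two goals have not been reconciled. The greedy method used by most cities is insensitive to splitting and merging, but it can hand the entire budget to a plurality. The Method of Equal Shares [11] is proportional, but it may fund two items with the same supporters and reject their union.

We determine how much fairness this insensitivity costs. We study *robust* methods. These satisfy the outcome-preserving versions of Splitting and Merging Monotonicity, and they ignore unfunded items. Throughout, methods are deterministic, satisfaction is measured by cost, and fairness guarantees hold up to one item. Our contributions are as follows (see Table 1).

1. **Structure.** On unit-cost scenarios that list identically supported items together, every robust method behaves as if it settled these groups of items one after another (Theorem 1). A robust method that also satisfies Budget and Discount Monotonicity is greedy (Theorem 2).
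2. **Algorithms.** We give a family of polynomial-time, robust, discount monotone methods. One member satisfies proportional justified representation (PJR). Another has fairness ratio and core factor at most $(1+o(1))\ln\ln n$ (Theorem 3).
3. **Optimality.** No robust method has fairness ratio below $(1-o(1))\ln\ln n$ (Theorem 4). Every robust method that satisfies PJR has core factor $\Omega(\log n)$, which our method matches (Theorem 5).

Thus, among robust methods, giving up any fixed fraction of the PJR entitlement improves the attainable guarantees exponentially.

| Robust and … | Best fairness ratio | Best core factor |
|---|---|---|
| Budget Monotone | unbounded, even for $n=2$ | unbounded, even for $n=2$ |
| PJR | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $(1-\varepsilon)$-PJR, for fixed $\varepsilon>0$ | $\Theta(\log\log n)$ | $O(\log\log n)$ |
| nothing else | $\ln\ln n\pm O(\ln\ln\ln n)$ | at most $(1+o(1))\ln\ln n$ |

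*Table 1: Worst-case guarantees for $n$ voters. All upper bounds are attained together with Discount Monotonicity.*

### 1.1 Related Work

Rey et al. [13] survey the area. Flanigan et al. [8] show that Equal Shares and Sequential Phragmén are discount monotone. Splitting and merging have been checked for cumulative voting rules [17] and for the maxmin rule [18], and merging has been studied as a game among proposers [21]. These works analyze particular methods. We know of no earlier method that combines Merging Monotonicity with PJR, and of no earlier bound on the fairness of all methods with such properties.

Without robustness, strong guarantees are available. For unit costs, Proportional Approval Voting (PAV) has fairness ratio at most $1$ [2; 4, Theorem 4.1], and Becker et al. [4] recently proved that the core is nonempty. Skowron [16] extends their result to arbitrary costs, up to one item. For Equal Shares, the known core guarantee is logarithmic in the range of satisfaction values [11, 12].

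Our algorithms borrow three ideas. Serving the supporters with the most money first comes from the Eneström–Phragmén method [6], and equal payments come from Equal Shares. Spending on a public good until its fairness constraint holds, and bounding the total by logarithms of utilities, comes from Banerjee et al. [3]. They obtain logarithmic ratios when divisible goods arrive in adversarial order. We show that choosing the order gives $\ln\ln n$.

Robustness is related to independence of clones [20] and to non-bossiness [15], and Theorem 2 resembles Svensson's characterization of serial dictatorships [19]. Parity arguments on a hypercube also appear in work on evasiveness [14] and on impartial selection [1].

## 2 Budgeting Methods

### 2.1 Budgeting Scenarios

A *budgeting scenario* $E=(A,V,c,\ell)$ has a set $A$ of items with positive integer costs $c(a)$, a set $V$ of $n$ voters, and a positive integer limit $\ell$. Voter $v$ approves a possibly empty set $A_v\subseteq A$, and $N(a)$ denotes the set of supporters of item $a$. Items with the same supporters are *clones*, and a *class* is a maximal set of clones.

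The items are given as a list, for example in order of submission. An item has no identity beyond its position, cost, and supporters. For $A'\subseteq A$, we write $E[A']$ for the scenario restricted to $A'$, with the same voters and limit.

A *budgeting method* $\mathcal R$ maps each scenario to one budget $\mathcal R(E)\subseteq A$ of cost at most $\ell$. It may use the positions of items and the names of voters in any way. The satisfaction of voter $v$ is
$$u_v(B)=c(A_v\cap B).$$

### 2.2 Fairness Notions

Our main measure is proportional fairness [9, 3, 10], taken up to one item.

**Definition 1 (Fairness ratio).** A budget $B$ is *$\alpha$-fair* if every item $a\notin B$ satisfies
$$\sum_{v\in N(a)}\frac1{u_v(B)+c(a)}\le\alpha\,\frac n\ell .$$

For unit costs, the left-hand side is the increase in the PAV score from adding $a$.

**Definition 2 (Core factor [11]).** A budget $B$ is in the *$\beta$-core* if for all nonempty $S\subseteq V$ and $T\subseteq A$ with $c(T)\le|S|\ell/n$, there are $v\in S$ and $a\in T$ with $u_v(T)\le\beta\,u_v(B\cup\{a\})$.

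The *fairness ratio* and the *core factor* of a method are the least $\alpha$ and $\beta$ that it guarantees on all scenarios with $n$ voters.

**Definition 3 (PJR; cf. [5]).** A budget $B$ satisfies *$\delta$-PJR* if for every nonempty $S\subseteq V$, every $T\subseteq\bigcap_{v\in S}A_v$ with $c(T)\le\delta|S|\ell/n$, and every $a\in T\setminus B$,
$$c\Big(B\cap\bigcup_{v\in S}A_v\Big)+c(a)>c(T).$$

We write PJR for $1$-PJR. This is PJR up to any item, and for unit costs it is the usual PJR.

**Observation 1.** *Every $\alpha$-fair budget is in the $(\alpha+1)$-core.*

*Proof.* Take $S$ and $T$ as in Definition 2, and let $\hat u_v=\max_{a\in T}u_v(B\cup\{a\})$. If $\hat u_v=0$ for some $v\in S$, then $u_v(T)=0$ and we are done. Otherwise,
$$\sum_{v\in S}\frac{u_v(T\setminus B)}{\hat u_v}\le\sum_{a\in T\setminus B}\ \sum_{v\in N(a)}\frac{c(a)}{u_v(B)+c(a)}\le\alpha\,\frac n\ell\,c(T)\le\alpha|S|.$$
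So some $v\in S$ has $u_v(T)\le u_v(B)+\alpha\hat u_v\le(\alpha+1)\hat u_v$. ∎

**Remark 1.** For unit costs, the fairness ratio also measures the approximation of *core+* [4], up to an additive $1$. A fractional deviation with factor $\beta$ consists of voter weights $x_v\ge0$, not all zero, and item amounts $w_a\ge0$, such that $\sum_vx_v\ge\frac n\ell\sum_aw_a$ and
$$\sum_{a\in A_v\setminus B}w_a+\sum_{a\in A_v\cap B}\min(x_v,w_a)\ge\beta\,(u_v(B)+1)\,x_v\qquad\text{for all }v.$$
Core+ forbids such deviations for $\beta=1$. If item $a$ witnesses that $B$ is not $\beta$-fair, then $w_a=1$ and $x_v=1/(\beta(u_v(B)+1))$ for $v\in N(a)$ form a deviation. Conversely, if $B$ is $\alpha$-fair, then dividing the displayed inequality by $u_v(B)+1$ and summing over $v$ gives $\beta\le\alpha+1$.

## 3 Budgeting Axioms

*Splitting* an item replaces it, in its position, by clones of it with the same total cost. *Merging* a set of clones replaces them by one item with their supporters and total cost, in the position of the first of them. We use four axioms of Faliszewski and Talmon [7].

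- **Budget Monotonicity:** no unfunded item fits into the unspent money. (This is what the axiom says for a method that returns one budget.)
- **Discount Monotonicity:** a funded item stays funded when its cost decreases.
- **Strong Splitting Monotonicity:** after a funded item is split, all of its parts are funded.
- **Merging Monotonicity:** after funded clones are merged, the new item is funded.

The last two axioms still allow a successful proposer to change the fate of other items by repackaging her own. They also allow an unsuccessful proposer to act as a spoiler. The next definition excludes both.

**Definition 4 (Robustness).** A method $\mathcal R$ is *robust* if it has the following two properties.

- **Repackaging Independence.** After splitting a funded item or merging funded clones, the new items are funded, and every other item is funded exactly if it was before.
- **Independence of Unfunded Items.** If $\mathcal R(E)\subseteq A'\subseteq A$, then $\mathcal R(E[A'])=\mathcal R(E)$.

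The greedy method used in practice is robust if it breaks ties by a fixed order on supporter sets and then by position. The proof of Lemma 2 below applies to it as well.

**Example 1.** Equal Shares fails even Merging Monotonicity. It gives each voter $\ell/n$ and repeatedly buys the item that its supporters can afford at the lowest *rate*, that is, the lowest maximum payment per unit of cost.

Let $n=\ell=8$. Item $g$ costs $4$ and has supporters $3,4,6,7,8$. Item $h$ costs $3$ and has supporters $1,2,5$. Two unit-cost clones have supporters $1,2,3,4$. The method buys $g$ at rate $1/5$ and one clone at rate $3/10$. Now $h$ is unaffordable, and the other clone is bought. If the clones are merged, their rate after $g$ is $2/5$. So $h$ is bought at rate $1/3$, and the merged item loses.

**Remark 2.** A robust method cannot guarantee anything if satisfaction is the number of funded approved items. Take one voter who approves $2\ell$ unit-cost items, and merge the funded ones. She now receives at most one item, although $\ell$ are affordable. This is why we measure satisfaction by cost.

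A fair method with Merging Monotonicity must sometimes leave money unspent.

**Proposition 1.** *A method with Budget and Merging Monotonicity fails $\delta$-PJR for every $\delta>0$. Its fairness ratio and core factor are unbounded, already for two voters.*

*Proof.* Let one voter approve $a$ and the other approve $b$, both of cost $\ell$. One of these items, say $a$, is unfunded. Split it into $\ell$ unit-cost items. If one of them were funded, then $b$ would not fit, so all of them would be funded, and Merging Monotonicity would fund $a$. Hence the first voter approves $\ell$ unit-cost items and receives nothing. Now let $\ell$ grow. ∎

### 3.1 The Structure of Robust Methods

The key fact is that a robust method cannot scale back all competing requests at once.

**Lemma 1 (Parity lemma).** *Let $\mathcal R$ be robust. Partition the items of $E$ into $P,Q_1,\dots,Q_r$, where $r\ge1$ and each $Q_i$ is a nonempty set of consecutive clones. If $Q_i\subseteq\mathcal R(E[P\cup Q_i])$ for every $i$, then $Q_i\subseteq\mathcal R(E)$ for some $i$.*

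*Proof.* We use induction on $r$. For $J\subseteq[r]$, obtain $E_J$ from $E$ by merging each $Q_i$ with $i\in J$ into one item $q_i$. Let $F(J)$ be the set of indices $i$ such that $Q_i$, merged or not, is entirely funded in $E_J$. We must show that $F(\emptyset)\ne\emptyset$.

If $i\in F(J)$, then Repackaging Independence gives $F(J\triangle\{i\})=F(J)$. Hence the map $J\mapsto J\triangle\{\min F(J)\}$ pairs up the sets $J$ with $F(J)\ne\emptyset$. There are $2^r$ sets in all, so an even number of them have $F(J)=\emptyset$. It therefore suffices to show that no nonempty $J$ has $F(J)=\emptyset$.

Suppose that one does. Then all merged items are unfunded in $E_J$, and deleting any of them preserves the outcome.

- If $J\ne[r]$, delete all of them. By induction, some $Q_i$ with $i\notin J$ is entirely funded, a contradiction.
- If $J=[r]$, delete all of them except $q_1$, which stays unfunded. The resulting scenario also arises from $E[P\cup Q_1]$ by merging the funded set $Q_1$. So $q_1$ is funded, a contradiction. ∎

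The next theorem says that the classes can be ordered so that none is cut back on account of later ones.

**Theorem 1.** *Let $\mathcal R$ be robust. Let $E$ be a unit-cost scenario in which each class is consecutive, and let $B=\mathcal R(E)$. Then the classes can be numbered $K_1,K_2,\dots$ so that for every $t$, with $P_t=B\cap(K_1\cup\dots\cup K_{t-1})$,*
$$|B\cap K_t|\ \ge\ |\mathcal R(E[P_t\cup K_t])\cap K_t|.$$

*Proof.* Suppose that $K_1,\dots,K_{t-1}$ have been chosen and that no remaining class can serve as $K_t$. Then for every remaining class $K$, the set $D_K=\mathcal R(E[P_t\cup K])\cap K$ is larger than $B\cap K$. Deleting unfunded items shows that $D_K\subseteq\mathcal R(E[P_t\cup D_K])$.

Choose $Q_K$ with $B\cap K\subsetneq Q_K\subseteq K$ and $|Q_K|=|D_K|$. The scenarios $E[P_t\cup Q_K]$ and $E[P_t\cup D_K]$ are the same list of items, so $Q_K\subseteq\mathcal R(E[P_t\cup Q_K])$.

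By Lemma 1, some $Q_K$ is entirely funded in $E[P_t\cup\bigcup_KQ_K]$. This scenario contains $B$, so its outcome is $B$. But $Q_K\not\subseteq B$, a contradiction. ∎

With the two remaining axioms, only greedy methods are left.

**Theorem 2.** *Let $\mathcal R$ be robust and satisfy Budget and Discount Monotonicity. Fix the voters, the limit, and the list of items with their supporters. As a function of the costs, $\mathcal R$ coincides with a procedure that inspects the items one at a time and funds each item exactly if it fits into the remaining money. The choice of the next item depends only on the costs already inspected.*

*Proof.* Suppose that some items have been inspected, and let $P$ consist of those that the procedure funded. A *completion* is a scenario that keeps the inspected items and replaces each uninspected item by any sequence, possibly empty, of items with the same supporters. We maintain the following invariant: in every completion, the inspected items that $\mathcal R$ funds are exactly $P$. It holds initially, and at the end it gives the theorem.

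Let $L=\ell-c(P)$. If $L=0$, any item can be inspected next. Otherwise, replace each uninspected item $a$ by a set $Q_a$ of $L$ unit-cost items. If only one of these sets is present, it is entirely funded, by the invariant and Budget Monotonicity. By Lemma 1, some $Q_a$ is entirely funded when all are present. Merge it into one item $a$ of cost $L$, and call the resulting scenario $E^*$. Then $\mathcal R(E^*)=P\cup\{a\}$. We inspect $a$ next.

We claim that $a$ is funded in every completion in which it appears as a single item of cost $L$. Suppose that it is not. Delete all other unfunded items in uninspected positions, and split the funded items in these positions into unit-cost items. Item $a$ stays unfunded. Each uninspected position now holds total cost at most $L$, so we have a restriction of $E^*$ that contains $P\cup\{a\}$. Its outcome is therefore $P\cup\{a\}$, a contradiction.

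By Discount Monotonicity, $a$ is also funded in every completion in which it is a single item of cost below $L$. If it costs more than $L$, it is never funded, because $P$ is. So the invariant is maintained. ∎

## 4 Budgeting Algorithms

We define a method $\mathcal M_\varepsilon$ for each fixed rational $\varepsilon\in[0,1]$. It makes one offer to each class, without looking at the costs in that class.

For $\varepsilon>0$, fix a positive integer $\alpha=\alpha(\varepsilon,n)$ with
$$\varepsilon\alpha\ \ge\ 2+\ln(1+3k\alpha),\qquad\text{where }k=\log_2(8\alpha n).\tag{1}$$
We can take $\alpha=(\ln\ln n+\ln\ln\ln n+O(1))/\varepsilon$, with the constant depending on $\varepsilon$. For example, $\alpha=9$ works for $\varepsilon=1$ and all $n\le10^9$. Put $\lambda=\alpha n/\ell$.

The method keeps a satisfaction $u_v$ and a balance $r_v$ for each voter. Initially $u_v=0$ and $r_v=b$, where $b=(1-\varepsilon)\ell/n$. For $S\subseteq V$, let $r(S)=\sum_{v\in S}r_v$, and let $p(S)$ be the largest positive integer $z$ with
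$$\sum_{v\in S}\frac1{u_v+z}>\lambda .$$
If there is no such $z$, or if $\varepsilon=0$, let $p(S)=0$. The *cap* of a class with supporters $S$ is $\max(r(S),p(S))$.

**The method $\mathcal M_\varepsilon$.** In rounds $t=1,2,\dots$, until every class has been visited:

1. Visit an unvisited class with the largest cap, breaking ties by a fixed order on the subsets of $V$. Let $S_t$ be its supporters and $z_t$ its cap.
2. Scan its items in list order. Fund an item exactly if the amount spent on the class stays at most $z_t$. Let $y_t$ be the amount spent, and add $y_t$ to $u_v$ for all $v\in S_t$.
3. If $z_t=r(S_t)$, the round is *private*. Each $v\in S_t$ pays $\min(r_v,\pi)$, for the least $\pi\ge0$ that collects $y_t$. Otherwise the round is *public*, and no balance changes.

**Theorem 3.** *The method $\mathcal M_\varepsilon$ respects the budget limit, runs in polynomial time, is robust, and satisfies Discount Monotonicity and $(1-\varepsilon)$-PJR. Its fairness ratio is at most $\alpha(\varepsilon,n)$ if $\varepsilon>0$, and at most $2H_n=2\sum_{j\le n}1/j$ if $\varepsilon=0$. Its core factor exceeds these bounds by at most $1$.*

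For the running time, $p(S)$ can be found by binary search, and each round multiplies the common denominator of the balances by at most $n$. The other claims follow from Observation 1 and the three lemmas below.

Write $u_v^t$ for the satisfaction of $v$ after round $t$, and $B$ for the outcome. Caps never increase, so $\ell\ge z_1\ge z_2\ge\cdots$. If $a$ is an unfunded item of the class visited in round $t$, then
$$y_t+c(a)>z_t.\tag{2}$$
If $\varepsilon>0$, the choice in Step 1 gives
$$\sum_{v\in S_{t'}}\frac1{u_v^{t-1}+w}\le\lambda\qquad\text{for all }t'\ge t\text{ and all integers }w>z_t.\tag{3}$$

**Lemma 2.** *The method $\mathcal M_\varepsilon$ is robust and discount monotone.*

*Proof.* The round in which a class is visited, and its cap, do not depend on the costs or the number of its items. Later rounds depend on its items only through $y_t$.

Discounting a funded item leaves the scan unchanged up to that item, which still fits.

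Next, split a funded item or merge funded clones, and follow the scan by induction. Each item that should be funded still fits, since together these items cost $y_t\le z_t$. Each previously rejected item meets a running total at least as large as before, so it is rejected again. Thus $y_t$ is unchanged.

Finally, deleting unfunded items changes no decision in any scan. If a whole class disappears, then its round changed no satisfaction and no balance, so the other rounds are unaffected. ∎

**Lemma 3.** *Let $a\notin B$, let $S\subseteq N(a)$ be nonempty, and put $x=|S|b$. Then*
$$c\Big(B\cap\bigcup_{v\in S}A_v\Big)>x-c(a)\qquad\text{and}\qquad\frac1{|S|}\sum_{v\in S}u_v(B)>\frac{x-c(a)}2 .$$
*Consequently, $B$ satisfies $(1-\varepsilon)$-PJR. If $\varepsilon=0$, then $B$ is $2H_n$-fair and $c(B)\le\ell$.*

*Proof.* Assume $x>0$, as otherwise both inequalities are trivial. Let $t$ be the round of the class of $a$. Let $R_s$ be the total balance of $S$ after round $s$, and put $R=R_{t-1}$. The class of $a$ is available in every round $s\le t$, so $z_s\ge R_{s-1}$ for these rounds. By (2), we get $R<y_t+c(a)$.

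Before round $t$, the voters of $S$ paid $x-R$ for items that they approve. Round $t$ funds further such items, of cost $y_t$. This gives the first inequality, and hence $(1-\varepsilon)$-PJR.

Consider a private round $s<t$ with $y_s>0$. Charging each $v\in S_s$ the amount $r_vy_s/z_s$ would collect $y_s$, so $\pi\le by_s/z_s$. Therefore
$$R_{s-1}^2-R_s^2\le2R_{s-1}(R_{s-1}-R_s)\le2b\,y_s\,|S\cap S_s|.$$
Other rounds change no balance. Summing over $s<t$ gives $x^2-R^2\le2b\sum_{v\in S}u_v^{t-1}$. So the final average satisfaction of $S$ is at least
$$\frac{x^2-R^2}{2x}+y_t\ \ge\ \frac{x-R}2+y_t\ >\ \frac{x-c(a)}2 .$$

Now let $\varepsilon=0$. All rounds are private, so $c(B)\le\ell$. Apply the second inequality to the $j$ least satisfied supporters of $a$. The $j$-th of them has at least their average satisfaction, so she has $u_v(B)+c(a)>j\ell/(2n)$. Summing reciprocals over $j$ shows that $B$ is $2H_n$-fair. ∎

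It remains to bound the cost of the public rounds. We charge each voter the logarithm of the factor by which her satisfaction grows after it overtakes the current cap. This factor can be large for an individual, but its average is small.

**Lemma 4.** *If $\varepsilon>0$, then $B$ is $\alpha$-fair and $c(B)\le\ell$.*

*Proof.* For fairness, take an unfunded item $a$ of round $t$. By (2), we may apply (3) with $t'=t$ and $w=y_t+c(a)$. This suffices, since $u_v(B)+c(a)\ge u_v^{t-1}+w$ for all $v\in S_t$.

Let $C=c(B)$, and let $C'$ be the amount spent in public rounds. The *rounds of $v$* are those with $v\in S_t$ and $y_t>0$. Define
$$\varphi_v=\sum_{\text{rounds }t\text{ of }v}\frac{y_t}{u_v^{t-1}+z_t}.$$
A public round has $z_t=p(S_t)\ge1$, so the definition of $p$ gives $\lambda C'\le\sum_v\varphi_v$.

**Early and late rounds.** Call a round of $v$ *early* if $u_v^{t-1}\le z_t$, and *late* otherwise. Her first round is early, and all her early rounds precede all her late ones. Let $e$ be her last early round. Her rounds before $e$ contribute at most $u_v^{e-1}/z_e\le1$ to $\varphi_v$, and round $e$ contributes at most $1$. Thus $\varphi_v\le2$ if she has no late round.

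Let $W$ be the set of voters who have a late round. For $v\in W$, let $t_v$ be her first late round, and let $d_v=u_v^{t_v-1}$. Since $y_t\le z_t$, a late round contributes at most $y_t/u_v^t\le\ln(u_v^t/u_v^{t-1})$. Hence
$$\varphi_v\le2+\ln\frac{u_v(B)}{d_v}.$$

**There are few scales.** We have $d_v=u_v^{e-1}+y_e\le2z_e\le2\ell$. Applying (3) with $t'=t=t_v$ and $w=d_v$ gives $1/(2d_v)\le\lambda$. So $1\le2\lambda d_v\le4\alpha n$. Partition $W$ by the value of $\lfloor\log_2(2\lambda d_v)\rfloor$. This gives at most $k$ groups.

**Growth within one scale.** Fix a group $G$. Let $v^*\in G$ minimize $t_v$, and put $\tau=t_{v^*}$ and $w=d_{v^*}$. Then $w$ is an integer larger than $z_\tau$. Every $v\in G$ has $u_v^{\tau-1}\le d_v$ and $w\le2d_v$. By (3),
$$\sum_{v\in S_t\cap G}\frac1{3d_v}\le\lambda\qquad\text{for all }t\ge\tau .$$
Multiplying by $y_t$ and summing over $t\ge\tau$, we obtain
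$$\sum_{v\in G}\frac{u_v(B)-d_v}{d_v}\le3\lambda C.$$

**The total cost.** Put $\sigma=C/\ell$. Sum the last inequality over the groups and use the concavity of the logarithm, giving the voters outside $W$ growth factor $1$. This yields
$$\lambda C'\le2n+n\ln\Big(1+\frac{3k\lambda C}n\Big)=n\big(2+\ln(1+3k\alpha\sigma)\big).$$

Suppose that $\sigma>1$. Then the right-hand side is less than $n\sigma(2+\ln(1+3k\alpha))$, which is at most $n\sigma\varepsilon\alpha$ by (1). On the other hand, private rounds cost at most $(1-\varepsilon)\ell$ in total, so $C'\ge(\sigma-1+\varepsilon)\ell\ge\sigma\varepsilon\ell$. Hence $\lambda C'\ge n\sigma\varepsilon\alpha$, a contradiction. ∎

## 5 Limits of Robust Methods

Both lower bounds use unit-cost scenarios with $\ell=n$, in which each class consists of $\ell+1$ consecutive items. We let $B=\mathcal R(E)$, number the classes as in Theorem 1, and put $y_t=|B\cap K_t|$. We write $S_t$ for the supporters of $K_t$, and $u_v^t$ for the sum of $y_s$ over all $s\le t$ with $v\in S_s$.

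**Theorem 4.** *If a robust method is $\alpha$-fair on all unit-cost scenarios with $n$ voters, then*
$$\alpha\ge\ln\ln n-\ln\ln\ln n-O(1).$$

*Proof.* Let $n$ be large, and put $k=\lfloor\frac12\log_2n\rfloor$ and $q=\lfloor n/(k2^{k-1})\rfloor$. Take a complete binary tree with levels $0,\dots,k-1$, and place $q2^{k-1-i}$ voters at each node of level $i$. This uses $n'=kq2^{k-1}\ge n-k\sqrt n$ voters. The other voters approve nothing, and all sums below range over the voters in the tree.

Each leaf has one class, approved by the voters on its path to the root. Let $s_v$ be the number of voters at the node of $v$. Then $v$ approves exactly $s_v/q$ classes.

Consider the outcome for $E[P_t\cup K_t]$. Some item of $K_t$ is unfunded there, and by Theorem 1 each voter has satisfaction at most $u_v^t$. The fairness of this outcome gives
$$\sum_{v\in S_t}\frac1{u_v^t+1}\le\alpha\qquad\text{for every }t.\tag{4}$$

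Let $m_v=1+\max\{y_t:v\in S_t\}$. For $v\in S_t$ we have
$$\frac{y_t}{u_v^t+1}\ \ge\ \frac{y_t}{u_v^{t-1}+m_v}\ \ge\ \ln\frac{u_v^t+m_v}{u_v^{t-1}+m_v}.$$
Multiply (4) by $y_t$ and sum over $t$. Since $\sum_ty_t\le n$, we obtain
$$\alpha n\ \ge\ \sum_v\ln\frac{u_v(B)+m_v}{m_v}\ \ge\ \sum_v\ln\frac{u_v(B)+1}{s_v}-\sum_v\ln\frac{m_v}{s_v}.\tag{5}$$

**Final satisfactions are large.** Summing (4) over the $2^{k-1}$ classes and using $u_v^t\le u_v(B)$ gives
$$\sum_v\frac{s_v}{u_v(B)+1}\le\alpha q2^{k-1}=\frac{\alpha n'}k .$$
By Jensen's inequality, the first sum on the right of (5) is at least $n'\ln(k/\alpha)$.

**Single steps are small.** Let $M\ge2$. If $m_v\ge Ms_v$, then $v$ supports a class with $y_t\ge Ms_v/2$. Node sizes halve along each path, so at most $4y_t/M$ supporters of $K_t$ have $s_v\le2y_t/M$. Hence at most $4n/M$ voters have $m_v\ge Ms_v$. For $M<2$ this bound is trivial. Therefore
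$$\sum_v\ln\frac{m_v}{s_v}\le\int_0^\infty\min(n,4ne^{-x})\,dx=(1+\ln4)\,n<3n.$$

Now (5) gives $\alpha\ge(n'/n)\ln(k/\alpha)-3$. So either $\alpha\ge\ln k$, or $\alpha\ge(n'/n)(\ln k-\ln\ln k)-3$. Since $\ln k=\ln\ln n-O(1)$ and $n'/n\ge1-k/\sqrt n$, the theorem follows. ∎

Under exact PJR, Theorem 1 dictates how every unit of money is spent. Nothing is left for coalitions whose members agree only in part.

**Theorem 5.** *If a robust method satisfies PJR on all unit-cost scenarios with $n\ge16$ voters, then its core factor is at least $\frac16\lfloor\frac14\log_2n\rfloor$. Its fairness ratio is at least this bound minus $1$.*

*Proof.* Let $k=\lfloor\frac14\log_2n\rfloor$. For $i=1,\dots,k$, layer $i$ consists of $N_i=2^k4^i$ blocks, each with $s_i=8^{k-i}$ voters. Thus layer $i$ has $2^{4k-i}$ voters, and the layers together have fewer than $n$.

For each choice of one block from every layer, create a class approved by exactly these blocks. The voters outside the layers approve one additional class of their own.

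**All spending is forced.** Let $F_t$ be the set of voters in $S_t$ who support no earlier class. In $E[P_t\cup K_t]$, these voters approve exactly $K_t$. Since $\ell=n$, PJR requires at least $|F_t|$ items of $K_t$ to be funded there. By Theorem 1, $y_t\ge|F_t|$. The sets $F_t$ partition $V$, and $\sum_ty_t\le n$. Hence $y_t=|F_t|$ for every $t$.

**Every layer has many poor blocks.** Fix a layer $i$ and ignore the additional class. Each other class is approved by exactly one block of layer $i$. Call $K_t$ *high* if $F_t$ contains a block of some layer $j<i$.

There are at most $\sum_{j<i}N_j<N_i/3$ high classes, so fewer than $N_i/3$ blocks of layer $i$ approve a high class. The classes that are not high receive at most $\sum_{j\ge i}2^{4k-j}<2N_is_i$ in total. So fewer than $N_i/3$ blocks of layer $i$ obtain satisfaction at least $6s_i$ from them.

It follows that more than $N_i/3\ge8^{i-1}$ blocks of layer $i$ consist of voters with $u_v(B)+1\le6s_i$.

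**A blocking coalition.** In each layer $i$, choose $8^{i-1}$ such blocks and number them from $0$. Let $S$ be the union of all chosen blocks, so that $|S|=k8^{k-1}$.

For $j=0,\dots,8^{k-1}-1$, take the class whose block in layer $i$ is the chosen block number $\lfloor j/s_i\rfloor$, for every $i$. These classes are distinct because $s_k=1$. Let $T$ contain $k$ items from each of them. Then $c(T)=|S|=|S|\ell/n$.

A voter $v\in S$ in layer $i$ approves exactly $s_i$ of these classes. Thus $u_v(T)=ks_i$, whereas $u_v(B\cup\{a\})\le6s_i$ for every item $a$. So the core factor is at least $k/6$. The claim about the fairness ratio follows from Observation 1. ∎

## 6 Outlook

We have determined the optimal fairness ratio of robust budgeting methods, including its leading constant, and the order of their optimal core factor under PJR. The methods $\mathcal M_\varepsilon$ are designed for worst-case guarantees and can leave much of the money unspent. By Proposition 1, no completion that achieves Budget Monotonicity can keep both Merging Monotonicity and these guarantees.

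Three questions remain open. First, without exact PJR, our lower bound covers the fairness ratio and core+, but not the ordinary core, for which a robust method might achieve a constant factor. Second, Theorems 4 and 5 use the full strength of robustness. We do not know whether the original Splitting and Merging Monotonicity alone allow better guarantees. Third, Lemma 3 shows that under $\mathcal M_0$ the supporters of an unfunded item obtain, on average, half of their entitlement, up to that item. We do not know whether a robust method can satisfy extended justified representation up to one item.
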